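\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\Dloc}{\Delta_{\mathrm{loc}}}

\begin{document}
\title{Adaptive Federated Bilevel Optimization:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The AdaFBiO algorithm of Huang (2022) was claimed to find an $\epsilon$-stationary point of a heterogeneous federated bilevel problem with $\tilde O(\epsilon^{-3})$ samples and $\tilde O(\epsilon^{-2})$ communication rounds. We show that its convergence theorem is false as printed, for two independent reasons, and we give a short proof of a corrected theorem. With a minibatch at each synchronization, a bound of the original form holds up to an unavoidable bias term. With a linear-system hypergradient in place of the Neumann one, the bias disappears. Both complexities then hold under the original assumptions and for the original class of adaptive matrices. The proof consists of two linear inequalities in one weighted norm, and it uses no Lyapunov function.
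\end{abstract}

\section{Introduction}
In federated learning \citep{fedavg}, $M$ clients train one model and only occasionally contact a server. When the task is hierarchical, as in hyperparameter tuning or data cleaning, they solve
\begin{align}\label{eq:problem}
\min_{x\in\R^d}\ &F(x):=\frac1M\sum_{m=1}^M f^m(x,y^*(x)) &&\text{(Upper-Level)}\\
\text{s.t.}\ &y^*(x)=\arg\min_{y\in\R^p}\frac1M\sum_{m=1}^M g^m(x,y). &&\text{(Lower-Level)}\nonumber
\end{align}
Client $m$ sees $f^m=\E f^m(\cdot\,;\xi)$ and $g^m=\E g^m(\cdot\,;\zeta)$ through samples from its own distributions. Each $g^m$ is strongly convex in $y$, while $F$ may be nonconvex.

Huang \citep{huang} proposed AdaFBiO for this problem. It takes $q$ local steps per round, with step sizes proportional to $(n+t)^{-1/3}$ and adaptive matrices $A_t,B_t$. Theorem 1 of \citep{huang} asserts that, for an explicit $G$,
\begin{equation}\label{eq:claim}
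\frac1T\sum_{t=1}^T\E\|\nabla F(\bar x_t)\|\le
\Big(\frac{\sqrt{3G}\,n^{1/6}}{M^{1/6}T^{1/2}}+\frac{\sqrt{3G}}{M^{1/6}T^{1/3}}\Big)\sqrt{\frac1T\sum_{t=1}^T\E\|A_t\|^2}.
\end{equation}
The argument runs through fourteen lemmas and a four-term Lyapunov function. We ask:
\begin{tcolorbox}
\textbf{How much of this guarantee is true, and how little is needed to prove it?}
\end{tcolorbox}

\begin{table}[t]
\centering\small
\caption{Cost of reaching $\E\|\nabla F(x)\|\le\epsilon$, with the dependence on $M$ omitted. The bias $\Dloc$ is defined in \eqref{eq:bias}.}
\label{tab:1}
\begin{tabular}{l|c|c|c}
\hline
Algorithm & Samples & Rounds & Adaptive\\ \hline
AdaFBiO \citep{huang} (claimed; see Proposition \ref{prop:false}) & $\tilde O(\epsilon^{-3})$ & $\tilde O(\epsilon^{-2})$ & $\checkmark$\\
FedBiOAcc \citep{fedbioacc}, FedMSA \citep{fedmsa} & $\tilde O(\epsilon^{-3})$ & $\tilde O(\epsilon^{-2})$ & \\
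Algorithm \ref{alg:1}, Neumann oracle, if $\Dloc=0$ & $\tilde O(\epsilon^{-3})$ & $\tilde O(\epsilon^{-2})$ & $\checkmark$\\
Algorithm \ref{alg:1}, linear-system oracle & $O(\epsilon^{-3})$ & $O(\epsilon^{-2})$ & $\checkmark$\\ \hline
\end{tabular}
\end{table}

Our answer has three parts.
\begin{itemize}
\item[(1)] \textbf{The printed theorem is false, so we cannot prove it verbatim.} On one instance satisfying all its hypotheses, AdaFBiO never leaves a non-stationary starting point. On a second, which has no hypergradient bias, synchronization noise keeps the error at $\tilde\Omega(T^{-1/6})$ (Proposition \ref{prop:false}).
\item[(2)] We make one repair for each failure and recover a bound of the form \eqref{eq:claim}, with no new assumption on the problem or on the adaptive matrices (Theorem \ref{th:1} and Table \ref{tab:1}). The same theorem covers the original estimator, with its bias displayed. The step-size thresholds and the constants in $G$ are our own (Remark \ref{rem:compare}).
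\item[(3)] The proof is short. One lemma bounds the estimation error by the speed of the averaged iterate, and uses no bilevel structure. A second bounds the speed and the gradient by the estimation error, and uses neither clients nor sampling. Substituting one into the other proves the theorem. No lemma of \citep{huang} is used.
\end{itemize}

\section{Related Works}
We list the closest results and the ideas that we borrow.

\subsection{Federated Learning Algorithms}
AdaFBiO combines local SGD \citep{stich} with the STORM estimator \citep{storm}, as STEM \citep{stem} does for single-level problems. We take the averaged iterate from \citep{stich}, the telescoping of the squared error divided by the step size from \citep{storm}, and the control of momentum disagreement by the mean momentum from \citep{stem}. Larger batches at communication steps are used in \citep{murata,patel}. Qin et al.\ \citep{dismuse} also count the synchronization moves separately, for a different single-level method. Cheng et al.\ \citep{cheng} analyze another form of federated momentum, again at a single level.

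\subsection{Bilevel Optimization Algorithms}
The randomized Neumann estimator goes back to \citep{gw}. It is well known that local hypergradients need not average to the global one \citep{fednest,chen,fedbioacc}; our first counterexample is an instance of this. The remedy of updating the solution of a linear system along with $x$ and $y$ is due to \citep{fsla,soba}.

The closest result to ours is FedBiOAcc \citep{fedbioacc}, which combines that remedy with a projection and local STORM. It is non-adaptive, and its analysis uses a six-term Lyapunov function and ten error and drift lemmas. FedMSA \citep{fedmsa} is also non-adaptive, and lets one random client do the local work in each round. Following \citep{shen}, it describes the problem by mappings with a one-point monotonicity property, and we adopt that description.

Closing a cycle of norm inequalities is the small-gain method. It is used for distributed optimization in \citep{diging} and for linear convergence of a bilevel method in \citep{smallgain}. Our simplification is to reduce the present stochastic, nonconvex analysis to a cycle of length two, in which all variables share one drift estimate and one variance estimate.

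\subsection{Adaptive Gradient Algorithms}
Treating Adam-type rules \citep{adam} as arbitrary matrices bounded from below follows \citep{superadam,huang}. So does our final Cauchy--Schwarz step, which produces the factor involving $\|A_t\|$.

\section{Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $f,g$ for the averages of the $f^m,g^m$. For random vectors $a=(a^m)_{m\le M}$ and sequences $(a_t)_{t\le T}$ of them, put
\[
\bar a=\frac1M\sum_m a^m,\quad a^\perp=(a^m-\bar a)_m,\quad
|a|^2=\frac1M\sum_m\E\|a^m\|^2,\quad \nn{a}^2=\sum_{t=1}^T\eta_t|a_t|^2,
\]
where $\eta_t$ is the step size. A quantity without a client index is regarded as common to all clients. Both $|\cdot|$ and $\nn{\cdot}$ are $L^2$ norms, and $|a^\perp|\le|a-b|$ for every common $b$. In particular, $\nn{1}^2=\sum_t\eta_t$ and $\nn{\eta}^2=\sum_t\eta_t^3$. The symbols $\tilde O,\tilde\Omega$ suppress logarithmic factors.

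\subsection{Assumptions}
These are the assumptions of \citep{huang}, with the same numbering. They hold for all clients and at all points.
\begin{assumption}\label{a1}
$\mu I\preceq\nabla^2_{yy}g^m(x,y;\zeta)\preceq L_gI$ for every $\zeta$, where $\mu>0$.
\end{assumption}
\begin{assumption}\label{a2}
For every sample, $\nabla_xf^m$, $\nabla_yf^m$, $\nabla_yg^m$, $\nabla^2_{xy}g^m$ and $\nabla^2_{yy}g^m$ are Lipschitz in each of $x$ and $y$, with constants $L_f$, $L_f$, $L_g$, $L_{gxy}$ and $L_{gyy}$.
\end{assumption}
\begin{assumption}
$\|\nabla_yf^m(x,y)\|\le C_{fy}$ and $\|\nabla^2_{xy}g^m(x,y)\|\le C_{gxy}$.
\end{assumption}
\begin{assumption}
The five sampled derivatives above are unbiased, with mean squared error at most $\sigma^2$.
\end{assumption}
\begin{assumption}
The estimator $\hat\nabla f^m$ in \eqref{eq:neumann} has variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}
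$A_t\succeq\rho I$ and $B_t=b_tI$, where $0<\rho\le b_t\le\hat b$.
\end{assumption}
\begin{assumption}
Between any two clients, the means of the five derivatives differ by at most $\delta_f$ (for $f$) or $\delta_g$ (for $g$).
\end{assumption}
\begin{assumption}\label{a8}
$F^*=\inf F>-\infty$.
\end{assumption}

\subsection{Distributed Bilevel Optimization}
Differentiating $\nabla_yg(x,y^*(x))=0$ gives
\begin{equation}\label{eq:hyper}
\nabla F(x)=\big(\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf\big)(x,y^*(x)).
\end{equation}
This formula is nonlinear in $(f,g)$. Evaluating it client by client incurs the bias
\begin{equation}\label{eq:bias}
\Dloc=\sup_x\Big\|\frac1M\sum_m\big(\nabla_xf^m-\nabla^2_{xy}g^m[\nabla^2_{yy}g^m]^{-1}\nabla_yf^m\big)(x,y^*(x))-\nabla F(x)\Big\|.
\end{equation}
The bias is zero if, for example, the clients share $\nabla^2_{xy}g^m$ and $\nabla^2_{yy}g^m$. We consider two oracles $H^m$, each returning an upper and a lower direction.

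\paragraph{The Neumann oracle.} This is the oracle of \citep{huang}: $H^m=(\hat\nabla f^m,\nabla_yg^m(\zeta))$, where
\begin{equation}\label{eq:neumann}
\hat\nabla f^m=\nabla_xf^m(\xi)-\nabla^2_{xy}g^m(\zeta_0)\,\mathcal N\,\nabla_yf^m(\xi),\qquad
\mathcal N=\frac K{L_g}\prod_{i=1}^{k'}\Big(I-\frac{\nabla^2_{yy}g^m(\zeta_i)}{L_g}\Big).
\end{equation}
All derivatives are taken at $(x,y)$, the index $k'$ is uniform on $\{0,\dots,K-1\}$, and all draws are independent.

\paragraph{The linear-system oracle.} Put $R=C_{fy}/\mu$ and $\nu=1+(L_f+RL_{gyy})/\mu$. Let $\Pi$ be the projection onto the ball of radius $R/\nu$ about $0\in\R^p$. The lower variable is now a pair $(y,s)\in\R^{2p}$, and
\begin{equation}\label{eq:linear}
H^m=\begin{pmatrix}
\nabla_xf^m(\xi)-\nu\nabla^2_{xy}g^m(\zeta)\,\Pi s\\
\nabla_yg^m(\zeta)\\
\nabla^2_{yy}g^m(\zeta)\,\Pi s+L_g(s-\Pi s)-\nabla_yf^m(\xi)/\nu
\end{pmatrix}.
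\end{equation}
This is affine in $(f^m,g^m)$, so it averages correctly. The scaling by $\nu$ and the term $L_g(s-\Pi s)$ let us treat $(y,s)$ as a single variable, with no projection step to analyze.

\section{Adaptive Federated Bilevel Optimization Algorithm}
Write $z=(x,y)$ for the variables and $u=(w,v)$ for their momenta. For the oracle \eqref{eq:linear}, $y$ stands for $(y,s)$. Put
\[
P_t=\mathrm{diag}(\gamma A_t^{-1},\lambda B_t^{-1}),\qquad \Theta_t=\mathrm{diag}(\beta_{t+1}I,\alpha_{t+1}I).
\]

\begin{algorithm}[ht]
\caption{AdaFBiO with oracle $H$ and synchronization batch size $S$, $1\le S\le q$}
\label{alg:1}
\begin{algorithmic}[1]
\STATE Choose $A_1,B_1$. Set every $z^m_1=z_1$, and set every $u^m_1$ to the average of $qM$ oracle calls at $z_1$, $q$ from each client.
\FOR{$t=1,\dots,T$}
\IF{$q\mid t$}
\STATE The server chooses $A_t,B_t$ from the past. Each client replaces $u^m_t$ by $\bar u_t$ and sets $z^m_{t+1}=\bar z_t-\eta_tP_t\bar u_t$.
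\ELSE
\STATE The matrices stay unchanged, and $z^m_{t+1}=z^m_t-\eta_tP_tu^m_t$.
\ENDIF
\STATE Let $H^m_t(\cdot)$ be the average of $H^m(\cdot)$ over a fresh independent batch, of size $S$ if $q\mid t$ and of size $1$ otherwise.
\STATE $u^m_{t+1}=H^m_t(z^m_{t+1})+(I-\Theta_t)\big(u^m_t-H^m_t(z^m_t)\big)$.
\ENDFOR
\STATE \textbf{Output} $\bar x_t$ for a uniformly random $t\le T$.
\end{algorithmic}
\end{algorithm}

The Neumann oracle with $S=1$ gives the method of \citep{huang}, except that we send the averaged momentum back to the clients. The pseudocode there omits this step, although the proof (Lemma 21) assumes that each round starts with equal momenta. Our counterexamples apply with or without it. From now on, $u^m_t$ denotes the value after any replacement, so
\begin{equation}\label{eq:step}
z^m_{t+1}-z^m_t=-\eta_tP_tu^m_t-\mathbf 1_{q\mid t}\,(z^m_t-\bar z_t),\qquad \bar z_{t+1}=\bar z_t-\eta_tP_t\bar u_t.
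\end{equation}
Even with $S=q$, each client draws at most $q+2T$ oracle samples.

\section{Theoretical Analysis}
We state the results here and prove them in the Appendix. The analysis uses only the following properties of an oracle.

\begin{definition}
Let $h^m=\E H^m$ and $h=(h_x,h_y)=\frac1M\sum_mh^m$. The oracle is \emph{admissible} if there are constants $\ell,\sigma_0,\delta,\Delta$, a constant $\mu_0>0$ and a map $y^\circ(x)$ such that, everywhere,
\begin{gather}
\E\|H^m(z)-H^m(z')\|^2\le\ell^2\|z-z'\|^2,\quad \E\|H^m(z)-h^m(z)\|^2\le\sigma_0^2,\quad \|h^m-h\|\le\delta,\tag{O1}\label{O1}\\
h_y(x,y^\circ)=0,\quad \langle h_y(x,y),y-y^\circ\rangle\ge\mu_0\|y-y^\circ\|^2,\quad \|h_x(x,y^\circ)-\nabla F(x)\|\le\Delta.\tag{O2}\label{O2}
\end{gather}
\end{definition}

By Jensen's inequality $h^m$ and $h$ are $\ell$-Lipschitz, so $\kappa:=\ell/\mu_0\ge1$. The map $y^\circ$ is $\kappa$-Lipschitz, because
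\[
\mu_0\|y^\circ(x')-y^\circ(x)\|\le\|h_y(x,y^\circ(x'))-h_y(x',y^\circ(x'))\|\le\ell\|x-x'\|.
\]

\begin{lemma}\label{lem:oracle}
Under Assumptions \ref{a1}--\ref{a8}, both oracles are admissible, with $\sigma_0,\delta=O(1)$ and
\begin{itemize}
\item[(a)] $\mu_0=\mu$, $\ell=O(K^2)$ and $\Delta=\Dloc+C_{gxy}R\,(1-\mu/L_g)^K$ for the Neumann oracle;
\item[(b)] $\mu_0=\mu/2$, $\ell=O(1)$ and $\Delta=0$ for the linear-system oracle.
\end{itemize}
The implied constants depend only on those in the assumptions.
\end{lemma}
By (b), $\nabla F(x)=h_x(x,y^\circ(x))$ is Lipschitz. Let $L$ be a Lipschitz constant for it.

\subsection{Convergence Analysis of the Corrected Algorithm}
We keep the schedule of \citep{huang}: for $k,c_1,c_2>0$,
\[
\eta_t=\frac{kM^{1/3}}{(n+t)^{1/3}},\qquad \alpha_{t+1}=c_1\eta_t^2,\qquad \beta_{t+1}=c_2\eta_t^2.
\]
Put $c=\min(c_1,c_2)$, $\bar c=\max(c_1,c_2)$, $\chi=\hat b/\rho$, $\hl=\lambda/\rho$ and $\Delta_0=\|y_1-y^\circ(x_1)\|^2$. We require $n\ge q$ and
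\begin{equation}\label{eq:cond}
\hl\le\frac{\sqrt{cM}}{144\,\kappa\ell\sqrt\chi},\qquad
0<\gamma\le\frac{\lambda}{8\kappa^2\chi},\qquad
\eta_0\le\min\Big\{\frac{\sqrt{S/q}}{q\sqrt{\bar cM}},\ \frac{ck^3M}2,\ \frac\rho{2L\gamma}\Big\}.
\end{equation}
The last condition is a lower bound on $n$. The next two lemmas assume these conditions and an admissible oracle. They relate the \emph{error} $\varepsilon_t=\bar u_t-h(\bar z_t)$ to the \emph{speed} $P_t\bar u_t$.

\begin{lemma}[Speed controls error]\label{lem:error}
\[
\sqrt{cM}\,\nn{\varepsilon}\le4\ell\,\nn{P\bar u}+4\bar c(\sigma_0+\delta)\nn{\eta}+\frac{2\sigma_0}{\sqrt{q\eta_0}}.
\]
\end{lemma}

\begin{lemma}[Error controls speed and gradient]\label{lem:speed}
Let $\mathcal G_t=\|\nabla F(\bar x_t)\|\sqrt{\rho/\|A_t\|}$ and
\[
\Phi=2(\mathcal I_x+\mathcal I_y)+6\kappa\sqrt\chi\,\nn{\varepsilon},\quad
\mathcal I_x=\sqrt{\frac{2\rho(F(x_1)-F^*)}\gamma}+\Delta\nn{1},\quad
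\mathcal I_y=\ell\sqrt{\frac{2\hat b\Delta_0}{\lambda\mu_0}}.
\]
Then $\nn{\mathcal G}\le\Phi$ and $\nn{P\bar u}\le3\hl\Phi$.
\end{lemma}

\begin{theorem}\label{th:1}
Under Assumptions \ref{a1}--\ref{a8}, run Algorithm \ref{alg:1} with either oracle, with $n\ge q$ and \eqref{eq:cond}. Then
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla F(\bar x_t)\|\le
\Big(\frac{\sqrt G\,n^{1/6}}{M^{1/6}T^{1/2}}+\frac{\sqrt G}{M^{1/6}T^{1/3}}+\frac{5\Delta}\rho\Big)\sqrt{\frac1T\sum_{t=1}^T\E\|A_t\|^2},
\end{equation}
where $\Delta$ is given by Lemma \ref{lem:oracle} and
\[
G=\frac{128(F(x_1)-F^*)}{k\rho\gamma}+\frac{128\,\hat b\ell^2\Delta_0}{k\lambda\mu_0\rho^2}
+\frac{48^2\kappa^2\chi}{c\rho^2}\Big(\frac{n^{1/3}\sigma_0^2}{qM^{4/3}k^2}+4k^2\bar c^2(\sigma_0+\delta)^2\ln\frac{n+T}n\Big).
\]
\end{theorem}

\begin{remark}[Comparison with the printed statement]\label{rem:compare}
The first bound on $\eta_0$ reads $n\ge(kq)^3M^{5/2}(\bar cq/S)^{3/2}$. For $S=q$ this is the order $q^3M^{5/2}$ required in \citep{huang}, and the terms of $G$ depend on $T,n,q,M,k$ no worse than they do there. The original batch size $S=1$ is covered when $n$ is of order $q^{9/2}$. We have merged the smoothness constants into $\ell$ and have not optimized the dependence on $\kappa$ and $\chi$. In particular, we do not claim that \eqref{eq:cond} contains the parameter range of \citep{huang}.
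\end{remark}

\begin{remark}[Complexities]\label{rem:complexity}
Suppose $\frac1T\sum_t\E\|A_t\|^2=O(1)$, as in the complexity count of \citep{huang}. Use the linear-system oracle with
\[
c_1=c_2=1/M,\qquad k=M^{1/3},\qquad n=T,\qquad S=q=\lfloor(T/M^2)^{1/3}\rfloor.
\]
Take $\lambda$ and $\gamma$ as large as \eqref{eq:cond} allows; they do not depend on $M$ or $T$. Since $\eta_0=(M^2/T)^{1/3}$, all conditions hold once $T/M^2$ exceeds a constant. Then $G=O(M^{-1/3})$, and the bound \eqref{eq:main} is $O((MT)^{-1/3})$. For $\epsilon\le1/M$, an $\epsilon$-stationary point therefore costs $O(\epsilon^{-3}/M)$ samples per client and $O(T/q)=O(\epsilon^{-2})$ rounds.

For the Neumann oracle, take $K=\lceil(L_g/\mu)\ln(C_{gxy}RT)\rceil$, so that $\Delta\le\Dloc+1/T$. The same costs, up to logarithms, then give accuracy $\epsilon+O(\Dloc)$.
\end{remark}

\subsection{The Non-Adaptive Version}
For $A_t=I$ and $B_t=I$, Theorem \ref{th:1} applies with $\rho=\hat b=\chi=1$, and the last factor in \eqref{eq:main} equals one. This is the corrected form of Theorem 2 of \citep{huang}. Remark \ref{rem:complexity} then needs no hypothesis on $A_t$.

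\subsection{Why the Corrections Are Needed}
\begin{proposition}\label{prop:false}
There are two instances with $M=2$ and $d=p=1$ and, for all large $T$, parameters meeting every hypothesis of Theorem 1 of \citep{huang}, for which the right side of \eqref{eq:claim} is $O(T^{-1/3}\ln T)$. With the Neumann oracle, whether or not momenta are averaged:
\begin{itemize}
\item[(a)] on the first instance, the left side equals a constant $\Dloc>0$, for every $S$;
\item[(b)] on the second, $\Dloc=0$, but for $S=1$ the left side is $\tilde\Omega(T^{-1/6})$.
\end{itemize}
\end{proposition}
Part (a) reflects the proof of Lemma 5 of \citep{huang}, which takes $\Dloc=0$ for granted. It also shows that the bias term in \eqref{eq:main} is sharp up to a constant factor. Part (b) reflects the proof of Lemma 16 there, which omits the jump $\mathbf 1_{q\mid t}(z^m_t-\bar z_t)$ in \eqref{eq:step}.

\section{Conclusion}
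The guarantee stated for AdaFBiO fails because local hypergradients are biased and because synchronization injects noise. A linear-system oracle and one minibatch per round restore it under the original assumptions. The restored guarantee follows from two inequalities between the estimation error and the speed of the averaged iterate.

\appendix
\section{Appendix}
Sections \ref{app:oracle}--\ref{app:main} contain the entire convergence proof. Section \ref{app:false} gives the counterexamples and is independent of them.

We have $\|P_t\|\le\hl$, since $\gamma\le\lambda$. By \eqref{O1} and induction, all iterates are square integrable, so every norm below is finite. Terms with a time index below $1$ are omitted from sums. Since $\eta_t$ decreases, delaying a sequence does not increase $\nn{\cdot}$. Hence, for nonnegative sequences,
\begin{equation}\label{eq:window}
a_t\le\sum_{i=t-j}^{t-1}\eta_ia'_i\ \text{ for all }t\qquad\Longrightarrow\qquad\nn{a}\le j\eta_0\nn{a'}.
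\end{equation}

\subsection{Proof of Lemma \ref{lem:oracle}}\label{app:oracle}
Assumption \ref{a2} gives $\|\nabla^2_{xy}g^m(\zeta)\|\le L_g$ for every sample.

(a) The matrix $\mathcal N$ has norm at most $K/L_g$, and it is $K^2L_{gyy}/L_g^2$-Lipschitz in each variable. The vector $\nabla_yf^m(\xi)$ has root mean square at most $C_{fy}+\sigma$. Independence and a geometric sum give
\[
\E\mathcal N=[\nabla^2_{yy}g^m]^{-1}\big(I-(I-\nabla^2_{yy}g^m/L_g)^K\big),\qquad\text{so}\quad\|\E\mathcal N\|\le1/\mu.
\]
Thus \eqref{O1} holds with $\sigma_0=\sqrt2\sigma$, with $\delta=\delta_f+\delta_g+2C_{gxy}R$ and, by changing one factor at a time, with
\[
\ell=\sqrt2\,\big[L_g+(1+K)L_f+(KL_{gxy}+K^2L_{gyy})(C_{fy}+\sigma)/L_g\big].
\]
For $y^\circ=y^*$, \eqref{O2} follows from strong convexity, the formula for $\E\mathcal N$, and \eqref{eq:bias}.

(b) The maps $\Pi$ and $I-\Pi$ are nonexpansive, $\nu\ge1$, and $\nu\|\Pi s\|\le R$. So \eqref{O1} holds with $\sigma_0=(3+2R)\sigma$, $\delta=2\delta_f+(1+2R)\delta_g$ and
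\[
\ell=\sqrt3\,[2L_f+R(L_{gxy}+L_{gyy})+(\nu+2)L_g].
\]
Let $y^\circ=(y^*,s^*)$, where $s^*=\nu^{-1}[\nabla^2_{yy}g]^{-1}\nabla_yf$ at $(x,y^*)$. Then $\Pi s^*=s^*$. At $y^\circ$ the mean lower direction therefore vanishes, and the mean upper direction is \eqref{eq:hyper}.

It remains to check monotonicity. Put $a=\Pi s-s^*$, $b=s-\Pi s$ and $C=\nabla^2_{yy}g(x,y)-\mu I$. Then $a+b=s-s^*$ and $0\preceq C\preceq(L_g-\mu)I$, and $\langle a,b\rangle\ge0$ by the projection inequality. The last block of $h$ equals
\[
\mu(a+b)+\big[Ca+(L_g-\mu)b\big]+\big[\nabla^2_{yy}g(x,y)s^*-\nabla_yf(x,y)/\nu\big].
\]
The inner product of the first bracket with $a+b$ is at least $a^\top Ca+a^\top Cb+b^\top Cb\ge0$. The second bracket vanishes at $y=y^*$, and it is $\mu$-Lipschitz in $y$ by the choice of $\nu$. So the inner product in \eqref{O2} is at least
\[
\mu\big(\|y-y^*\|^2+\|s-s^*\|^2-\|y-y^*\|\|s-s^*\|\big)\ge\tfrac\mu2\big(\|y-y^*\|^2+\|s-s^*\|^2\big).\tag*{$\square$}
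\]

\subsection{Proof of Lemma \ref{lem:error}}
Put $Z_t=|z_t^\perp|$, $D_t=|u_t^\perp|$ and $J_t=\ell|P_t\bar u_t|+\bar c(\sigma_0+\delta)\eta_t$. Condition \eqref{eq:cond} gives
\[
\omega:=q\eta_0\ell\hl\sqrt{q/S}\le\tfrac1{12},\qquad q\eta_0\sqrt{cM}\le1,\qquad\|\Theta_t\|\le\bar c\eta_t^2\le1/q.
\]
The vector $z^\perp_t$ is zero for $t\equiv1\pmod q$, and it changes by $-\eta_tP_tu^\perp_t$ in a local step. Together with \eqref{eq:step}, this gives
\begin{align}
Z_t&\le\hl\sum_{i=t-q+1}^{t-1}\eta_iD_i,\label{eq:Z}\\
V_t:=\ell|z_{t+1}-z_t|+\bar c\eta_t^2(\sigma_0+\delta)&\le\eta_t(J_t+\ell\hl D_t)+\mathbf 1_{q\mid t}\,\ell Z_t.\label{eq:V}
\end{align}

\emph{Disagreement.} If $q\nmid t+1$, then on each client
\[
u_{t+1}=(I-\Theta_t)u_t+\big[H_t(z_{t+1})-H_t(z_t)\big]+\Theta_tH_t(z_t).
\]
By \eqref{O1}, $|H_t(z_t)^\perp|\le|H_t(z_t)-h(\bar z_t)|\le\sigma_0+\ell Z_t+\delta$. Hence
\[
D_{t+1}\le D_t+V_t+\ell Z_t/q.
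\]
Also $D_t=0$ when $t=1$ or $q\mid t$. Sum from the latest such time and insert \eqref{eq:V}. There are fewer than $q$ steps and at most one jump, so the coefficients of the terms $\ell Z_i$ add up to at most $2$. Bounding these terms by \eqref{eq:Z} gives
\[
D_t\le\sum_{i=t-2q}^{t-1}\eta_i(J_i+3\ell\hl D_i).
\]
By \eqref{eq:window}, $\nn{D}\le2q\eta_0\nn{J}+6\omega\nn{D}$, and therefore
\begin{equation}\label{eq:D}
\nn{D}\le4q\eta_0\nn{J}.
\end{equation}

\emph{Noise.} Let $e_t=\bar u_t-\frac1M\sum_mh^m(z^m_t)$. Then $|e_1|^2\le\sigma_0^2/(qM)$ and
\begin{equation}\label{eq:e}
e_{t+1}=(I-\Theta_t)e_t+\bar N_t,\qquad N^m_t=(H^m_t-h^m)(z^m_{t+1})-(I-\Theta_t)(H^m_t-h^m)(z^m_t).
\end{equation}
Given everything before the batches of step $t$, the $N^m_t$ are centered and independent. So
\[
|e_{t+1}|^2\le(1-c\eta_t^2)|e_t|^2+|N_t|^2/M.
\]
Since $\eta_t^{-3}-\eta_{t-1}^{-3}=1/(k^3M)$, we have $\eta_t^{-1}-\eta_{t-1}^{-1}\le\eta_t^2/(k^3M)\le c\eta_t/2$. Dividing the last display by $\eta_t$ and telescoping gives
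\begin{equation}\label{eq:storm}
\frac{cM}2\nn{e}^2\le\frac{\sigma_0^2}{q\eta_0}+\nn{N/\eta}^2.
\end{equation}
By \eqref{O1}, $|N_t|\le V_t$, and $|N_t|\le V_t/\sqrt S$ when $q\mid t$. For the times with $q\mid t$, the windows in \eqref{eq:Z} are disjoint, and $\eta_i\le2\eta_t$ in each of them because $n\ge q$. Cauchy--Schwarz thus gives $\sum_{q\mid t}Z_t^2/\eta_t\le2q\hl^2\nn{D}^2$. By \eqref{eq:V} and \eqref{eq:D},
\[
\nn{N/\eta}\le\nn{J}+\ell\hl\big(1+\sqrt{2q/S}\big)\nn{D}\le(1+12\omega)\nn{J}\le2\nn{J}.
\]
So \eqref{eq:storm} yields $\sqrt{cM}\,\nn{e}\le3\nn{J}+2\sigma_0/\sqrt{q\eta_0}$. Finally, by \eqref{eq:Z}, \eqref{eq:window} and \eqref{eq:D},
\[
\nn{\varepsilon-e}\le\ell\nn{Z}\le\omega\nn{D}\le\nn{J}/\sqrt{cM}.
\]
Add the last two bounds, and use $\nn{J}\le\ell\nn{P\bar u}+\bar c(\sigma_0+\delta)\nn{\eta}$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:speed}}
Put $X_t=\rho\|A_t^{-1}\bar w_t\|$, $r_t=\|\bar y_t-y^\circ(\bar x_t)\|$, $Q_t=\|\varepsilon_t\|+\ell r_t$ and $\Psi=\mathcal I_x+\nn{Q}$. By \eqref{O2} and the Lipschitz continuity of $h$,
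\begin{equation}\label{eq:Q}
\|\bar w_t-\nabla F(\bar x_t)\|\le Q_t+\Delta,\qquad\|\bar v_t\|\le Q_t,\qquad\|P_t\bar u_t\|\le\hl(X_t+Q_t).
\end{equation}

\emph{Upper level.} Apply the polarization identity in the inner product defined by $\rho A_t^{-1}\preceq I$. It gives
\[
2\rho\langle\nabla F(\bar x_t),A_t^{-1}\bar w_t\rangle\ge\mathcal G_t^2+X_t^2-(Q_t+\Delta)^2.
\]
Since $F$ is $L$-smooth and $L\gamma\eta_t\le\rho/2$, it follows that
\[
\frac{2\rho}\gamma\big(F(\bar x_t)-F(\bar x_{t+1})\big)\ge\eta_t\big(\mathcal G_t^2+\tfrac12X_t^2-(Q_t+\Delta)^2\big).
\]
Summing and taking expectations gives $\nn{\mathcal G}^2+\frac12\nn{X}^2\le\Psi^2$. With \eqref{eq:Q}, we obtain
\begin{equation}\label{eq:upper}
\nn{\mathcal G}\le\Psi,\qquad\nn{X}\le2\Psi,\qquad\nn{P\bar u}\le3\hl\Psi.
\end{equation}
It remains to show that $\Psi\le\Phi$.

\emph{Lower level.} The step size for $\bar y_t$ is $\lambda_t=\lambda\eta_t/b_t$, and $\lambda_t\le\hl\eta_0\le\mu_0/\ell^2$ by \eqref{eq:cond}. Put $\theta_t=\mu_0\lambda_t/2\le\frac12$. By \eqref{O2},
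\[
\|\bar y_t-\lambda_th_y(\bar z_t)-y^\circ(\bar x_t)\|^2\le(1-2\mu_0\lambda_t+\ell^2\lambda_t^2)r_t^2\le(1-\theta_t)^2r_t^2.
\]
The error moves $\bar y_{t+1}$ by at most $\lambda_t\|\varepsilon_t\|$, and the target $y^\circ(\bar x_t)$ moves by at most $\kappa\gamma\eta_tX_t/\rho$. Hence
\[
r_{t+1}\le(1-\theta_t)r_t+\theta_t\phi_t,\qquad\phi_t=\frac2{\mu_0}\Big(\|\varepsilon_t\|+\frac{\kappa\gamma b_t}{\lambda\rho}X_t\Big).
\]
Square this by convexity and sum, to get $\sum_t\theta_tr_t^2\le\Delta_0+\sum_t\theta_t\phi_t^2$. Multiplying by $2\hat b/(\lambda\mu_0)$ turns the weight $\theta_t$ into $\eta_t\hat b/b_t\ge\eta_t$. Take expectations and square roots. Since $\hat b/b_t\le\chi$ and $\hat bb_t/\rho^2\le\chi^2$,
\[
\ell\nn{r}\le\mathcal I_y+2\kappa\sqrt\chi\,\nn{\varepsilon}+\frac{2\kappa^2\chi\gamma}\lambda\nn{X}.
\]
The last term is at most $\Psi/2$, by \eqref{eq:cond} and \eqref{eq:upper}. Therefore $\Psi\le\mathcal I_x+\mathcal I_y+3\kappa\sqrt\chi\,\nn{\varepsilon}+\Psi/2$, which says that $\Psi\le\Phi$.\hfill$\square$

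\subsection{Proof of Theorem \ref{th:1}}\label{app:main}
Insert Lemma \ref{lem:error} into the definition of $\Phi$, and use $\nn{P\bar u}\le3\hl\Phi$. The coefficient of $\Phi$ on the right is $72\kappa\ell\hl\sqrt{\chi/(cM)}\le\frac12$, so
\[
\Phi\le4(\mathcal I_x+\mathcal I_y)+\frac{24\kappa\sqrt\chi}{\sqrt{cM}}\Big(\frac{\sigma_0}{\sqrt{q\eta_0}}+2\bar c(\sigma_0+\delta)\nn{\eta}\Big)\le\rho\sqrt{kG}+4\Delta\nn{1}.
\]
The second inequality uses $\nn{\eta}^2\le k^3M\ln\frac{n+T}n$ and Cauchy--Schwarz on the four terms without $\Delta$. Also $\eta_t\le\eta_T(T/t)^{1/3}$, so $\nn{1}^2\le\frac32T\eta_T$. Since $\|A_t\|\ge\rho$, we have $\|\nabla F(\bar x_t)\|\le\mathcal G_t\|A_t\|/\rho$. By Cauchy--Schwarz and $\eta_t\ge\eta_T$,
\[
\frac1T\sum_t\E\|\nabla F(\bar x_t)\|\le\frac{\nn{\mathcal G}}{\rho\sqrt{T\eta_T}}\sqrt{\frac1T\sum_t\E\|A_t\|^2}.
\]
Finally, $\nn{\mathcal G}\le\Phi$ gives
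\[
\frac{\nn{\mathcal G}}{\rho\sqrt{T\eta_T}}\le\frac{\sqrt G\,(n+T)^{1/6}}{M^{1/6}T^{1/2}}+\frac{5\Delta}\rho,
\]
and $(n+T)^{1/6}\le n^{1/6}+T^{1/6}$.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:false}}\label{app:false}
\emph{Parameters.} Let $a=10^{-3}$. Both instances below satisfy Assumptions \ref{a1}--\ref{a8} with
\[
\mu=C_{gxy}=L_{gxy}=\sigma=\delta_f=1,\qquad L_g=\delta_g=2,\qquad L_{gyy}=0,\qquad L_f=C_{fy}=a.
\]
Start at $x_1=y_1=0$, with $A_t=B_t=1$ and $\rho=\hat b=1$. In this paragraph all symbols have their meaning in Theorem 1 of \citep{huang}. Take $K$ as prescribed there, and
\[
k=\tau=\vartheta=1,\quad c_1=c_2=35,\quad\gamma=\lambda=\theta=(\ln T)^{-2},\quad n=T,\quad q=\lfloor T^{1/3}/\ln T\rfloor.
\]
Then $\bar L^2=3a^2$, $\kappa\le2$, $\Lambda^2:=L_K^2+L_g^2=\Theta(\ln T)$ and $\Gamma/\gamma=O(\lambda^2\Lambda^2)$. Writing $C$ for various positive constants independent of $T$, the hypotheses of that theorem become
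\begin{gather*}
n\ge C\max\{1,(q\Lambda)^3\},\qquad \tfrac23+1000a^2\le c_1\le C\lambda^2q\Lambda^2,\qquad c_2\ge\tfrac23+34,\qquad\Gamma/\gamma\le\tfrac{15}{32},\\
\theta\le\min\{1,C\Lambda\sqrt\lambda\},\qquad\lambda\le C/\Lambda^2,\qquad4000a^2\kappa^2+32\gamma^2\Lambda^2\le1,\qquad\gamma\le Cn^{1/3}.
\end{gather*}
All of them hold for large $T$. The constant $G$ of that theorem is $O(1/\gamma+n^{1/3}/q+\ln T)=O(\ln^2T)$. So the right side of \eqref{eq:claim} is $O(T^{-1/3}\ln T)$.

\emph{(a)} Take the noiseless functions
\[
f^1=0,\qquad g^1=\tfrac12y^2-y\sin x,\qquad f^2=a\sin y,\qquad g^2=\tfrac12y^2.
\]
The estimator \eqref{eq:neumann} is identically zero on client 1 because $f^1=0$. It is identically zero on client 2 because $\nabla_xf^2=\nabla^2_{xy}g^2=0$. Thus $\bar x_t=0$ for all $t$. But $y^*(x)=\frac12\sin x$ and $F(x)=\frac a2\sin(\frac12\sin x)$, so $F'(0)=a/4=\Dloc$.

\emph{(b)} With $\xi$ uniform on $[0,2\pi]$, take
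\[
f^1=\tfrac a4x^2+\tfrac a2\sin(x+\xi)\sin y,\qquad f^2=\tfrac a4x^2,\qquad g^1=\tfrac12y^2-y,\qquad g^2=\tfrac12y^2+y.
\]
Here $\hat\nabla f^m=\nabla_xf^m(\xi)$, $\Dloc=0$ and $F'(x)=ax/2$. Throughout the run, $\eta_t=\Theta(T^{-1/3})$ and $\alpha_t=\beta_t=\Theta(T^{-2/3})$.

The lower iterates are deterministic, and $y_t:=y^1_t=-y^2_t$ by symmetry. Let $j\in\{1,q,2q,\dots\}$ and $\varpi_t=\prod_{i=j+1}^t(1-\alpha_i)$. Then $v^1_j=0$ and $y_{j+1}=0$. For $t>j$, until the next synchronization,
\[
v^1_t=y_t-1+\varpi_t(1-y_j),\qquad y_{t+1}=(1-\lambda\eta_t)y_t+\lambda\eta_t\big(1-\varpi_t(1-y_j)\big).
\]
If momenta are not averaged, this display holds with $\varpi_t=0$. By induction $y_t\in[0,1]$. In the second half of a round, $1-\varpi_t=\Omega(qT^{-2/3})$. Since $q\lambda\eta_0\to0$, every synchronization time $j\ge2q$ has
\[
y_j=\Omega(\lambda q^2/T)=\tilde\Omega(T^{-1/3}).
\]

Now let $e_t$ and $\bar N_t$ denote the upper components in \eqref{eq:e}, and put $\gamma_t=a\gamma\eta_t/2$. Then $e_1=0$ and $F'(\bar x_{t+1})=(1-\gamma_t)F'(\bar x_t)-\gamma_te_t$. Unrolling both recursions gives
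\[
F'(\bar x_t)=-\sum_{j<t}\psi_{t,j}\bar N_j,\qquad
\psi_{t,j}=\sum_{l=j+1}^{t-1}\gamma_l\prod_{i=l+1}^{t-1}(1-\gamma_i)\prod_{i=j+2}^l(1-\beta_i).
\]
The weights are deterministic, so this is a sum of martingale differences. Fix $t\ge T/2$, and consider the synchronization times $j$ with $T^{2/3}\le t-j\le2T^{2/3}$. There are at least $T^{1/3}$ of them. For each,
\[
\psi_{t,j}\ge\Big(1-\prod_{i=j+1}^{t-1}(1-\gamma_i)\Big)\prod_{i=j+2}^{t-1}(1-\beta_i)=\Omega(1).
\]
Because $y_{j+1}=0$ and $S=1$, we also have
\[
\bar N_j=-\tfrac a4(1-\beta_{j+1})\sin(y_j)\cos(x^1_j+\xi_j),
\]
where $\xi_j$ is the fresh sample. The phases $x^1_j+\xi_j$ are independent and uniform modulo $2\pi$. With probability at least $\frac12$, at least half of the squared cosines are therefore at least $\frac12$. On that event,
\[
\Big(\sum_{j<t}\psi_{t,j}^2\bar N_j^2\Big)^{1/2}=\tilde\Omega(T^{1/6}\cdot T^{-1/3})=\tilde\Omega(T^{-1/6}).
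\]
Burkholder's weak-type inequality \citep{burkholder} states that $r\,\mathbb P\big((\sum_jd_j^2)^{1/2}>r\big)\le3\,\E\|\sum_jd_j\|$ for every finite real martingale difference sequence $(d_j)$ and every $r>0$. It gives $\E\|\nabla F(\bar x_t)\|=\tilde\Omega(T^{-1/6})$, uniformly for $T/2\le t\le T$. Averaging over $t$ completes the proof.\hfill$\square$

\end{document}
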